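# Majority Memorization: Critical Temperatures for Overparameterized Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance tempering demands a larger margin on minority examples, which makes them expensive to memorize. When the classes overlap, an interpolating model can serve the minority only by memorizing a constant fraction of the majority instead. We ask which temperature makes it do so. For two-layer ReLU networks in any fixed dimension, we prove that under extreme imbalance no temperature does. At every KKT point and every width, the minority decision region is a union of convex sets whose number is bounded independently of the majority sample. The same holds with weight decay for any monotone loss. For Matérn kernels of Sobolev order $s$ and imbalance ratio $R$, the answer depends on $s$. If $s$ is an integer, no margin ratio polynomial in $R$ suffices. On the line with $1/2<s<1$, there is a sharp transition at margin ratio $R^{1+2s}$.

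## 1 Introduction

Importance weights lose their effect when a classifier is trained to interpolation [2]. Lu, Ji, Izzo and Ying [1] proposed importance tempering as a replacement. They showed that group temperatures become group margins in the implicit bias of a homogeneous network. For label shift with imbalance ratio $R$, they recommend the margin ratio $\sqrt R$, and their experiments search over $R^\gamma$ with $\gamma\in[0,1]$.

Section 4.2 of [1] explains the method through the cost of memorization. An untempered model memorizes the minority because there are few such points. A larger margin raises their price, until the model prefers a rule that works for the minority and memorizes the majority points that contradict it. In the example analyzed there, each point has nearly orthogonal noise features, so each can be memorized separately.

Without such features, the model has to memorize by bending its decision boundary. This leads to our question:

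> *At what temperature does an overparameterized model start to memorize the majority?*

For overlapping classes, this decides whether tempering can work at interpolation. A region that contains a constant fraction of the minority population also contains a constant fraction of the majority population. An interpolating model must cut a hole around every majority training point in that region. Wide networks and Matérn kernels can represent such classifiers. We study when the implicit bias selects one.

### 1.1 Related Works

**Margins for Imbalanced Classification.** Class-dependent margins appear in [3, 4]. The sharpest analyses we know [4, 5, 6] treat linear classifiers on high-dimensional Gaussian mixtures, where tuned margins help. The good ratios are of order $R$ in the regime of [5] and roughly $\sqrt R$ in the proportional regime of [6]. Polynomially tailed losses are an alternative remedy [7]. The analyses of minority collapse in [1, 8, 9] treat the training features as free variables, so they do not describe predictions at new inputs.

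**Stationary Points of ReLU Networks.** The number of distinct neurons can be bounded by counting activation patterns on the *whole* sample [11, 12]. That count exceeds the sample size and gives no generalization bound. The closest work to our network result is by Safran, Vardi and Lee [13]. For one-dimensional inputs, they bound the number of linear pieces at a KKT point in terms of the number of label changes; see also [14, 15]. We use the signs of the KKT multipliers, as they do, but obtain a bound in every dimension.

**Interpolation in Fixed Dimension.** Sobolev interpolants are known to be inconsistent under noise [16, 17, 18]. These results do not say whether a margin ratio can trade one class error for the other. Our kernel proof borrows from analysis. It uses a scale-by-scale alternative in the spirit of Bourgain [19], and the fact that mean porous sets are small [20]. Related links between zero sets and rapid decay appear in [21, 22].

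### 1.2 Our Contributions

- We show that a stationary two-layer ReLU network has at most one neuron direction voting for the minority per activation pattern on the *minority* sample (Theorem 1).
- We deduce a generalization bound for the majority class that involves no width, norm, margin or temperature. Under extreme imbalance, the minority accuracy of every tempered KKT point tends to zero (Theorem 2).
- We show that every polynomial margin ratio fails for Matérn kernels of integer order, and that every $\gamma\in[0,1]$ fails for the Laplace kernel in each dimension. For rough kernels on the line, we find the exact critical exponent (Theorem 3).

## 2 Majority Memorization

### 2.1 Problem setup

The majority points $x_i\in\mathbb R^d$, $i\in\mathcal A$, are $n_A$ draws from $P_A$ and have label $y_i=-1$. The minority points $x_i$, $i\in\mathcal B$, are $n_B\ge1$ draws from $P_B$ and have label $y_i=+1$. All draws are independent, and $R=n_A/n_B$.

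Given temperatures $\tau_i>0$, importance tempering minimizes $\sum_i\exp(-\tau_iy_iq(x_i,\theta))$. For a homogeneous model, once gradient flow brings this sum below one, its limit directions are those of KKT points of [1, 10]

$$\min_\theta \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_iq(x_i,\theta)\ge 1/\tau_i\ \text{ for all } i. \tag{1}$$

### 2.2 Minority accuracy requires majority memorization

Let $S=\{x:q(x,\theta)\ge0\}$ be the region assigned to the minority, with ties resolved in its favor. The minority test accuracy is $P_B(S)$. The majority test and training errors are $P_A(S)$ and $\widehat P_A(S)$, where $\widehat P_A$ is the empirical measure. We call their difference the *majority memorization*.

Every feasible point of (1) has $\widehat P_A(S)=0$. Suppose the classes overlap, in the sense that $P_B\ll P_A$. Then vanishing majority memorization forces $P_B(S)\to0$.

## 3 Majority Memorization for Two-Layer Networks

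Let $\tilde x=(x,1)$, $\sigma(t)=\max(t,0)$ and $q(x,\theta)=\sum_{k=1}^m a_k\sigma(w_k\cdot\tilde x)$. The width $m$ is arbitrary.

**Assumption 1 (Stationarity).** There are numbers $\mu_i$ with $y_i\mu_i\ge0$, and subgradients $\sigma'_{ik}\in\partial\sigma(w_k\cdot\tilde x_i)$, such that

$$w_k=a_k\sum_i\mu_i\sigma'_{ik}\tilde x_i\qquad\text{for all }k. \tag{2}$$

This holds at every KKT point of (1). It also holds at every Clarke stationary point of $L\big((y_iq(x_i,\theta))_i\big)+\frac\rho2\|\theta\|^2$, where $\rho>0$ and $L$ is locally Lipschitz and nonincreasing in each coordinate (Appendix A.1). The second case includes importance weighting, logit adjustment, polynomially tailed losses and group DRO, with any positive weight decay.

**Theorem 1.** *Under Assumption 1, on any dataset, the nonzero $w_k$ with $a_k>0$ have at most $2(2n_B+1)^d$ distinct directions. The region $S$ is a disjoint union of at most $(15n_B)^{d^2}$ convex Borel sets.*

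The remaining neurons may be arbitrarily numerous. Their sum is concave, however, and a concave function cannot cut a hole in the middle of a convex cell.

**Theorem 2.** *Let $\mathcal S$ be the family of regions $S$ of all networks, of all widths, that satisfy Assumption 1 on the sample.*

- **(a)** *If $P_A$ has a density, $n_B$ is fixed and $n_A\to\infty$, then almost surely*
$$\sup_{S\in\mathcal S}|P_A(S)-\widehat P_A(S)|\to0 .$$
*If also $P_B\ll P_A$, the minority accuracy tends to $0$ uniformly over all widths, temperatures and KKT points of (1).*

- **(b)** *If $P_A$ has a log-concave density and $n_A\ge2$, then with probability at least $1-\delta$, every $S\in\mathcal S$ satisfies*
$$P_A(S)\le C_d\left(\widehat P_A(S)+\frac{n_B^{d^2}\log n_A+\log(1/\delta)}{n_A}\right).$$

**Remark 1.** Take two Gaussians with a common covariance and Mahalanobis distance $\Delta$. Cauchy–Schwarz gives $P_B(S)\le e^{\Delta^2/2}P_A(S)^{1/2}$. So once $n_A/\log n_A\gg n_B^{d^2}$, the worst-class accuracy of every tempered KKT point tends to zero. The temperatures may differ between examples and may be tuned on the test distribution.

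**Discussion.** In the limit $R\to\infty$, tempering removes minority collapse from the last-layer geometry of the layer-peeled model [1]. Theorem 2 shows that the minority decision region of an actual two-layer network still collapses. Changing to another monotone loss does not help. With $n_B$ fixed, a stationary network that keeps a constant minority accuracy must misclassify a constant fraction of its majority *training* points.

## 4 Majority Memorization for Kernel Machines

For kernels we can handle much milder imbalance. Fix $s>d/2$. The Matérn kernel $k$, with $\hat k(\xi)=(1+|\xi|^2)^{-s}$, has RKHS $H^s(\mathbb R^d)$ and norm
$$\|f\|^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\hat f(\xi)|^2\,d\xi .$$
The Laplace kernel is the case $s=(d+1)/2$. With one temperature per class and margin ratio $\lambda$, problem (1) becomes

$$f_\lambda=\arg\min\{\|f\|:\ f(x_i)\le-1\ (i\in\mathcal A),\ \ f(x_i)\ge\lambda\ (i\in\mathcal B)\}. \tag{3}$$

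Write $S_\lambda=\{f_\lambda\ge0\}$.

**Assumption 2 (Overlap and imbalance).** $P_A$ and $P_B$ are distributions on $\Omega=[0,1]^d$ with densities between $1/\kappa$ and $\kappa$. Moreover $n_A\to\infty$ and $n_B\le n_A^{1-\beta}$ for some fixed $\beta>0$.

We say that the model *collapses at exponent* $\gamma\ge0$ if $\sup_{0<\lambda\le R^\gamma}P_B(S_\lambda)\to0$ in probability.

### 4.1 Theoretical Results

**Theorem 3.** *Let Assumption 2 hold.*

- **(a)** *If $s$ is an integer, the model collapses at every exponent $\gamma$.*
- **(b)** *If $s\le d$, it collapses at every $\gamma<\frac12+\frac sd$. This range contains $[0,1]$.*
- **(c)** *If $d=1$ and $\frac12<s<1$, it collapses at every $\gamma<1+2s$. For $\gamma>1+2s$, both $P_A(S_\lambda)$ and $P_B(S_\lambda)$ tend to $1$ in probability, uniformly over $\lambda\ge R^\gamma$.*

Part (a) covers the Laplace kernel in odd dimensions, and part (b) covers it in all dimensions. Part (c) shows that collapse is not forced by interpolation itself. Above the threshold, the model fits every majority training point and misclassifies almost every majority test point. On the line, the critical exponent rises to $3$ as $s\uparrow1$ and is infinite at $s=1$.

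### 4.2 Why Does the Order of the Kernel Matter?

Set $u=f_\lambda+1$. If $S_\lambda$ is dense in a ball, then so are the zeros of $u$, because $u\le0$ at the majority points. The signs of the multipliers give a regularity estimate that makes $u$ small in such a ball. Hence, at each scale, either $S_\lambda$ has a hole or $u$ decays.

Few points can have holes at many scales. Decay at most scales is incompatible with $u\ge1$, unless $\lambda$ is very large. For integer $s$, the operator $(1-\Delta)^s$ is local and the decay beats every power. For fractional $s$, long-range interactions limit the decay, and in case (c) they carry the minority signal past the majority points.

## 5 Discussion and Future Works

Raising the price of minority memorization need not produce majority memorization. Under extreme imbalance it never does for stationary two-layer networks. For the kernels studied here, it requires at least a superlinear margin ratio. These results concern overlapping classes in fixed dimension, so they do not conflict with the high-dimensional successes in [1, 5, 6].

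We do not know whether the exponent $d^2$ in Theorem 2 can be replaced by $1$, or whether deeper networks obey a similar bound. The exponent in Theorem 3(b) is only a lower bound on the critical exponent. Its exact value for the Laplace kernel in even dimensions remains open.

## A Proofs for Two-Layer Networks

### A.1 Stationarity

Every Clarke subgradient $h_i\in\partial_\theta q(x_i,\theta)$ has $w_k$-component $a_k\sigma'_{ik}\tilde x_i$, with $\sigma'_{ik}\in\partial\sigma(w_k\cdot\tilde x_i)$. A KKT point of (1) satisfies $\theta=\sum_i\nu_iy_ih_i$ with $\nu_i\ge0$. This gives (2) with $\mu_i=\nu_iy_i$.

With weight decay, Clarke's chain rule makes $\rho\theta$ a convex combination of vectors $\sum_i\nu_iy_ih_i$ with $-\nu\in\partial L$. Monotonicity of $L$ gives $\nu\ge0$. Since each subdifferential is convex, the combination has the same form, and (2) follows.

### A.2 Proof of Theorem 1

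We use a standard count: $n$ affine functions on $\mathbb R^d$ realize at most $(2n+1)^d$ sign vectors in $\{-,0,+\}^n$. Indeed, a new nonconstant function splits only the cells that meet its zero hyperplane, each into at most three parts. So the maximal number satisfies $F(n,d)\le F(n-1,d)+2F(n-1,d-1)$, and the bound follows by induction.

For $a_k>0$, put $v_k=w_k/a_k$. Then (2) reads
$$v_k=\sum_i\mu_i\sigma'_{ik}\tilde x_i,\qquad \sigma'_{ik}\in\partial\sigma(v_k\cdot\tilde x_i).$$
Suppose that $v_k\cdot\tilde x_i$ and $v_l\cdot\tilde x_i$ have the same sign for every $i\in\mathcal B$. We have
$$|v_k-v_l|^2=\sum_i\mu_i\,(\sigma'_{ik}-\sigma'_{il})\,(v_k\cdot\tilde x_i-v_l\cdot\tilde x_i).$$
Each minority term vanishes, because either the two subgradients agree or both inner products are zero. Each majority term is nonpositive, because $\mu_i\le0$ and $\partial\sigma$ is monotone. Hence $v_k=v_l$.

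Choose a linear functional on $\mathbb R^{d+1}$ that vanishes at none of the nonzero $v_k$. Positive rescaling moves these vectors into the two affine hyperplanes where it equals $\pm1$, and preserves their sign vectors. So there are at most $N=2(2n_B+1)^d$ distinct nonzero $v_k$.

The signs of the functions $x\mapsto v_k\cdot\tilde x$ partition $\mathbb R^d$ into at most $(2N+1)^d\le(15n_B)^{d^2}$ convex cells. On each cell, the neurons with $a_k>0$ are affine and all the others contribute concave functions. Thus $q$ is concave on the cell, and the part of $S$ in that cell is convex. ∎

### A.3 Proof of Theorem 2

Let $M=(15n_B)^{d^2}$.

**(a)** If $P_A$ has a density, then $\sup_K|P_A(K)-\widehat P_A(K)|\to0$ almost surely, where $K$ ranges over convex Borel sets [23]. By Theorem 1, the supremum over $\mathcal S$ is at most $M$ times this quantity. The second claim follows from Section 2.2.

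**(b)** An isotropic log-concave density on $\mathbb R^d$ is at least $2^{-8d}$ on the centered ball of radius $1/9$ [24, Theorem 5.14]. Apply this to $P_A$ conditioned on a convex set $K$ of positive mass, after an affine change of variables. We obtain an open ellipsoid $E\subset K$ with $P_A(E)\ge c_dP_A(K)$. By Theorem 1, each $S\in\mathcal S$ therefore contains a union $U$ of at most $M$ ellipsoids with $P_A(U)\ge c_dP_A(S)$.

Ellipsoids have VC dimension at most $V=(d+1)(d+2)/2$. So such unions cut out at most $\Pi=(2n_A+1)^{MV}$ subsets of $2n_A$ points. The relative VC inequality [25, Theorem 5.1] states that, with probability at least $1-\delta$, all of them satisfy
$$P_A(U)-\widehat P_A(U)\le2\sqrt{\epsilon P_A(U)},\qquad \epsilon=\frac{\log\Pi+\log(4/\delta)}{n_A}.$$
Hence $c_dP_A(S)\le P_A(U)\le2\widehat P_A(U)+4\epsilon\le2\widehat P_A(S)+4\epsilon$. ∎

## B A Deterministic Bound for Kernel Machines

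Let $\Lambda_\ell=(\ell^2-\Delta)^s$ and $\Lambda=\Lambda_1$. The KKT conditions for (3) give $f_\lambda=\sum_i\mu_ik(\cdot-x_i)$ with $y_i\mu_i\ge0$. So $u=f_\lambda+1$ is bounded and continuous, and

$$\Lambda u=1+\sum_i\mu_i\delta_{x_i},\qquad u(x_i)\le0\ \ (i\in\mathcal A),\qquad S:=S_\lambda=\{u\ge1\}. \tag{4}$$

If $s$ is an integer, let $D>0$ be arbitrary. Otherwise let $D=2s$. Fix $0<\alpha<\min(1,2s-d)$, and define
$$\omega(y)=(1+|y|)^{-d-D},\qquad T(x,\ell)=\int|u(x+\ell y)|\,\omega(y)\,dy .$$
Constants in this appendix do not depend on the data, on $\lambda$, or on $\ell\in(0,1]$. We write $|E|$ for Lebesgue measure.

**Lemma 1.** *If $\psi$ ranges over a bounded subset of the Schwartz space, then $|\Lambda_\ell\psi|\le C\omega$.*

*Proof.* For integer $s$, $\Lambda_\ell$ is a differential operator with bounded coefficients, and the claim is immediate.

In general, the derivatives of order $j$ of its symbol are $O((\ell+|\xi|)^{2s-j})$. Split the symbol smoothly into pieces supported where $\ell+|\xi|\asymp t$, for $t=\ell,2\ell,4\ell,\dots$. Fix an integer $N>d+2s$ and integrate by parts $N$ times. A piece with $t\le1$ contributes $O(t^{d+2s}(1+t|y|)^{-N})$. A piece with $t>1$ contributes $O(t^{-1}(1+|y|)^{-N})$, by the rapid decay of $\hat\psi$. These bounds sum to $O((1+|y|)^{-d-2s})$. ∎

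**Lemma 2.** *If $B(x,4\ell)$ contains no minority point, then $v(y)=u(x+\ell y)$ satisfies*
$$\|v\|_{C^\alpha(B(0,2))}\le C_0\big(T(x,\ell)+\ell^{2s}\big),$$
*where the norm is the supremum plus the Hölder seminorm.*

*Proof.* Write $T=T(x,\ell)$ and $\nu=\Lambda_\ell v$. By (4), the measure $\nu$ satisfies $\nu\le\ell^{2s}$ on $B(0,4)$. For $\psi$ in a bounded set of Schwartz functions, Lemma 1 gives

$$|\langle\nu,\psi\rangle|=\Big|\int v\,\Lambda_\ell\psi\Big|\le CT. \tag{5}$$

Take a smooth cutoff $0\le\chi\le1$, supported in $B(0,4)$ and equal to $1$ on $B(0,3)$. The measure $\chi(\ell^{2s}-\nu)$ is nonnegative, and (5) bounds its mass. Hence $\chi\nu$ has total variation at most $C(T+\ell^{2s})$.

Take $\phi$ with $\hat\phi\in C_c^\infty$ equal to $1$ near the origin, and define $G$ by $\hat G=(1-\hat\phi)(\ell^2+|\xi|^2)^{-s}$. The derivatives of order $j$ of $\hat G$ are $O((1+|\xi|)^{-2s-j})$. Since $2s-\alpha>d$, the function $G$ is bounded in $C^\alpha(\mathbb R^d)$. On $|y|\ge1$ it is smooth and all its derivatives decay rapidly. These bounds are uniform in $\ell$.

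For $z\in B(0,2)$,
$$v(z)=(\phi*v)(z)+\big(G*(\chi\nu)\big)(z)+\big\langle\nu,(1-\chi)G(z-\cdot)\big\rangle .$$
The first term and its gradient are $O(T)$. The second has $C^\alpha$ norm $O(T+\ell^{2s})$, by the total variation bound. The test functions in the third term, and their $z$-derivatives, form a bounded Schwartz family. So that term and its gradient are $O(T)$ by (5). ∎

**Proposition 1.** *Fix $0<D'<D$. Suppose that every open ball of radius $h$ inside $\Omega$ contains a majority point. Let $h\le r\le1$, and let $\Omega'\subset\Omega$ be a Borel set whose points are farther than $4r$ from $\partial\Omega$ and from all minority points. Then*
$$|S\cap\Omega'|\le C\Big[r+(h/r)^c+(h/r)^{D'}W\Big],\qquad W=\int_{\Omega'}T(x,r)\,dx,$$
*where $c,C>0$ depend only on $d,s,D,D'$.*

*Proof.* We may assume $C_0r^{2s}\le1/2$, since otherwise the bound is trivial. Let $S'=S\cap\Omega'$. For $x\in S'$ and $\ell\le r$, Lemma 2 and $u(x)\ge1$ give

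$$T(x,\ell)\ge\frac1{2C_0}\ge\ell^{2s},\qquad \|u(x+\ell\,\cdot)\|_{C^\alpha(B(0,2))}\le2C_0T(x,\ell). \tag{6}$$

Let $b\ge2$ be an integer, chosen below. Put $\eta=b^{-D/\alpha}$ and $\ell_j=rb^{-j}$. Let $J$ be the number of indices $j\ge0$ with $\eta\ell_j\ge h$, so that $b^{-J}\le h/(\eta r)$.

Fix nested grids of half-open cubes of side $\ell_j$. Call a cube $Q$ of generation $j<J$ *porous* if some open ball of radius $\eta\ell_j$ misses $S$ and has its center within $\ell_j$ of a point of $Q\cap S'$. Let $H(x)$ be the number of porous cubes containing $x$.

**Step 1: points in few porous cubes.** Splitting the integral at distance $\ell$ from $x$ gives

$$T(x,\ell/b)\le\|\omega\|_1\sup_{B(x,\ell)}|u|+2^{d+D}b^{-D}T(x,\ell). \tag{7}$$

Let $x\in S'$, and suppose that its cube of generation $j<J$ is not porous. For each $y\in B(x,\ell_j)$, the ball $B(y,\eta\ell_j)$ lies in $B(x,2\ell_j)\subset\Omega$. It contains a point of $S$ and a majority point, and hence a zero of $u$. By (6),
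$$|u(y)|\le2C_0\eta^\alpha T(x,\ell_j)=2C_0b^{-D}T(x,\ell_j).$$
Together with (6) and (7), this gives a constant $C_1$, independent of $b$, such that
$$T(x,\ell_{j+1})\le\begin{cases}C_1T(x,\ell_j)&\text{in all cases,}\\ C_1b^{-D}T(x,\ell_j)&\text{if the cube is not porous.}\end{cases}$$

Define $\vartheta>0$ by $D(1-2\vartheta)=D'$, and choose $b$ so that $C_1\le b^{\vartheta D}$. If $H(x)\le\vartheta J$, iteration gives
$$\frac1{2C_0}\le T(x,\ell_J)\le b^{-D'J}T(x,r)\le C(h/r)^{D'}T(x,r).$$
By Markov's inequality, such points of $S'$ have measure at most $C(h/r)^{D'}W$.

**Step 2: points in many porous cubes.** For each porous cube $Q$, choose a ball as in the definition, and let $E_Q$ be the concentric ball of half the radius. If $Q$ has generation $j$, then $E_Q$ lies in the concentric dilate $5Q$. Its points are at distance between $\eta\ell_j/2$ and $2\ell_j$ from $S$.

A point can therefore lie in sets $E_Q$ from only boundedly many generations, and in boundedly many from each. Also $|E_Q|$ is a fixed multiple of $|Q|$. So there is an integer constant $\Gamma$ such that every grid cube $Q_0$ satisfies
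$$\sum_{Q\subset Q_0,\ Q\text{ porous}}|Q|\le\Gamma|Q_0| .$$
Thus at most half of $Q_0$ lies in $2\Gamma$ or more porous subcubes.

For an integer $t\ge1$, the set $\{H\ge t\}$ is the disjoint union of the porous cubes that have exactly $t-1$ porous strict ancestors. Applying the last bound in each of them gives $|\{H\ge t+2\Gamma\}|\le\frac12|\{H\ge t\}|$. Since $|\{H\ge1\}|\le3^d$, we conclude that
$$|\{H>\vartheta J\}|\le C\,2^{-\vartheta J/(2\Gamma)}\le C(h/r)^c .\qquad∎$$

## C Proof of Theorem 3

Here "w.h.p." means with probability tending to one. Since $R\ge n_A^\beta$, every fixed power of $\log n_A$ is $R^{o(1)}$.

### C.1 Reduction to a bound on $W$

By a union bound over a grid, the hypothesis of Proposition 1 holds w.h.p. with $h=(C\log n_A/n_A)^{1/d}$. For small $\epsilon>0$, let $r=n_B^{-1/d}R^{-\epsilon}$. Let $\Omega'$ consist of the points of $\Omega$ farther than $4r$ from the minority and farther than $4R^{-\epsilon}$ from $\partial\Omega$. Then
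$$|\Omega\setminus\Omega'|=O(R^{-\epsilon}),\qquad h/r=R^{\epsilon-1/d+o(1)}.$$

It suffices to find $0\le p<D/d$, independent of $\epsilon$, such that w.h.p.

$$\sup_{\lambda\le R^\gamma}W\le R^{p+o(1)}. \tag{8}$$

Indeed, we can then choose $D'$ and $\epsilon$ with $D'(1/d-\epsilon)>p$. Proposition 1 gives $P_B(S_\lambda)\le\kappa|S_\lambda\cap\Omega|\to0$, uniformly over $\lambda\le R^\gamma$.

### C.2 Parts (a) and (b)

Fix a smooth $0\le\psi\le1$ supported in $B(0,1/2)$, with $\psi(0)=1$. Write $\psi_{x,t}=\psi((\cdot-x)/t)$. For $t\le\sqrt d$, scaling gives $\|\psi_{x,t}\|^2\le Ct^{d-2s}$.

Functions $F_i$ with disjoint supports satisfy $\|\sum F_i\|^2\le C\sum\|F_i\|^2$. For integer $s$ this is clear. For fractional $s$, use the equivalent Sobolev–Slobodeckij norm, in which at most two of the $F_i$ contribute to each difference.

Let $t_i$ be the distance from $x_i$ to the nearest other sample point. Fix $\zeta\in C_c^\infty$ equal to $1$ on $\Omega$. The function $-\zeta+(1+R^\gamma)\sum_{i\in\mathcal B}\psi_{x_i,t_i}$ is feasible in (3) for every $\lambda\le R^\gamma$. Therefore

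$$\|f_\lambda\|^2\le CR^{2\gamma}\sum_{i\in\mathcal B}t_i^{d-2s}. \tag{9}$$

Moreover $\mathbb P(t_i<t)\le Cn_At^d$, so w.h.p. all $t_i\ge n_A^{-3}$.

**(a)** By (9) and the Sobolev embedding, w.h.p.
$$\|u\|_\infty\le CR^\gamma n_A^{1/2+3s}\le CR^p,\qquad p=\gamma+(1/2+3s)/\beta .$$
Since $s$ is an integer, we may choose $D>dp$. Then $W\le\|\omega\|_1\|u\|_\infty$ proves (8).

**(b)** Take $D=2s$. The variable $V_i=(n_At_i^d)^{-1}$ satisfies $\mathbb P(V_i>v)\le C/v$, so $\mathbb E\min(V_i,n_A^{3d})=O(\log n_A)$. Since $0<2s/d-1\le1$, we have $t_i^{d-2s}\le n_A^{2s/d-1}(1+V_i)$. Markov's inequality and (9) give, w.h.p.,
$$1+\|f_\lambda\|\le n_B^{s/d}R^{p+o(1)},\qquad p=\gamma+\frac sd-\frac12 .$$

We use the following sampling inequality [26]. If $s>d/2$ and $u\in H^s(\Omega)$ has a zero within distance $t$ of every point of $\Omega$, then $\|u\|_{L^2(\Omega)}\le Ct^s\|u\|_{H^s(\Omega)}$.

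W.h.p., every point of $\Omega$ is within $t=(C\log n_A/n_B)^{1/d}$ of a sample point from each class. The segment between those two points contains a zero of $u$. Hence $\|u\|_{L^2(\Omega)}\le R^{p+o(1)}$.

In the double integral defining $W$, the part with $x+ry\in\Omega$ is at most $\|\omega\|_1\|u\|_{L^2(\Omega)}$. In the remaining part $|y|\ge4n_B^{1/d}$, so that part is at most $Cn_B^{-2s/d}\|u\|_\infty\le R^{p+o(1)}$. This proves (8), and $p<2s/d$ is exactly the condition $\gamma<\frac12+\frac sd$.

### C.3 Part (c)

Let $d=1$ and $1/2<s<1$. Subordination of the heat semigroup gives

$$\Lambda v(y)=v(y)+\mathrm{p.v.}\!\int K(y-z)\big(v(y)-v(z)\big)\,dz, \tag{10}$$

where
$$K(z)=\frac{s}{\Gamma(1-s)}\int_0^\infty\frac{e^{-t-z^2/(4t)}}{\sqrt{4\pi t}}\,\frac{dt}{t^{1+s}}>0 .$$
Restricting to $t\in[z^2,2z^2]$ shows that $K(z)\ge c|z|^{-1-2s}$ for $|z|\le2$. Correspondingly,
$$\|f\|^2=\int f^2+\frac12\iint K(y-z)\big(f(y)-f(z)\big)^2\,dy\,dz .$$
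So truncating $f$ to an interval that contains $0$ does not increase its norm.

Let $\varphi_i$ be the minimum-norm function equal to $1$ at $x_i$ and to $0$ at the other sample points. Put $g_A=\sum_{i\in\mathcal A}\varphi_i$ and $g_B=\sum_{i\in\mathcal B}\varphi_i$. By linearity, these are the minimum-norm interpolants of the two class indicators.

Truncation and uniqueness show that $\varphi_i$, $g_A$ and $g_B$ take values in $[0,1]$, and that $-1\le f_\lambda\le\lambda$. All constraints in (3) are therefore equalities, and

$$f_\lambda=\lambda g_B-g_A . \tag{11}$$

**Below the threshold.** Swapping a minority point $x_i$ with a majority point $x_j$ changes the joint density of the sample by a factor of at most $\kappa^4$. Hence, for every $y\in\mathbb R$,
$$\mathbb E\varphi_i(y)\le\kappa^4\,\mathbb E\varphi_j(y)=\kappa^4\,\mathbb Eg_A(y)/n_A\le\kappa^4/n_A .$$
Thus $\mathbb Eg_B(y)\le\kappa^4/R$. By (11), $|u|\le1+R^\gamma g_B$ for all $\lambda\le R^\gamma$. Markov's inequality now gives (8) with $p=\max(\gamma-1,0)$. This is less than $D=2s$ when $\gamma<1+2s$.

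**Above the threshold.** Let $x$ be uniform on $\Omega$ and independent of the sample. For small $\epsilon>0$, put $t=n_A^{\epsilon}/n_B$ and $\delta=n_A^{-1-2\epsilon}$. The following events hold w.h.p.:

1. No sample point is within $\delta$ of $x$. This fails with probability $O(n_A\delta)$.
2. Some minority point $x_i$ is within $t$ of $x$. This fails with probability at most $\exp(-n_A^\epsilon/\kappa)$.
3. Every minority point within $t$ of $x$ is farther than $\delta$ from all other sample points. This fails with probability $O(n_Bt\cdot n_A\delta)=O(n_A^{-\epsilon})$.

On these events, $\|\varphi_i\|\le\|\psi_{x_i,\delta}\|\le C\delta^{1/2-s}$. The embedding $H^s(\mathbb R)\subset C^{s-1/2}$ then gives a constant $0<c_1\le1/4$ such that
$$g_B\ge\varphi_i\ge\tfrac12\quad\text{on } I'=[x_i-c_1\delta,\,x_i+c_1\delta].$$
This interval is disjoint from $I=[x-\delta/2,\,x+\delta/2]$.

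Consider $v=g_B-g_B(x)\psi_{x,\delta}$. It vanishes at $x$ and equals $g_B\ge0$ outside $I$. So it attains a nonpositive global minimum at some $y\in I$.

The function $g_B$ is a combination of kernel translates centered at the sample. It is therefore smooth near $I$, and $\Lambda g_B=0$ there. Lemma 1 and scaling give $|\Lambda\psi_{x,\delta}|\le C\delta^{-2s}$. At the minimum $y$, both $v(y)$ and the integrand in (10) are nonpositive. Keeping only the integral over $I'$, we get
$$-C\delta^{-2s}g_B(x)\le\Lambda v(y)\le-\frac12\int_{I'}K(y-z)\,dz\le-c\,\delta\,t^{-1-2s},$$
where we used $|y-z|\le\min(2,2t)$. Hence
$$g_B(x)\ge c(\delta/t)^{1+2s}=c\,\big(Rn_A^{3\epsilon}\big)^{-1-2s}.$$

If $\gamma>1+2s$ and $\epsilon$ is small enough, then $R^\gamma g_B(x)>1$ w.h.p. By Fubini's theorem, $|\{R^\gamma g_B>1\}\cap\Omega|\to1$ in probability. By (11), this set lies in $S_\lambda$ for every $\lambda\ge R^\gamma$. Both class densities are at most $\kappa$, which completes the proof. ∎
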